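\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Altruism and discounted utilitarianism\\ from axioms on income transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider rules that redistribute a summable stream of income among infinitely many generations. No preferences are given. We show that a rule satisfies balance, idempotency, solidarity, no transfer paradox and shared growth (a regularity condition on how a lone income is divided) if and only if it is \textit{altruistic}. Under such a rule, each generation secures for every other a floor that depends on its own award, and gives only to those who are at that floor. If consistency and translation invariance are added, the rule either makes no transfers or is discounted utilitarian: it maximizes a discounted sum of concave utilities when income can be stored but not borrowed. If scale invariance then replaces shared growth, the utility can be taken to be logarithmic.
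\end{abstract}

\section{Introduction}

Since Ramsey (1928), the usual way to decide what one generation should leave to the next has been to maximize a sum of utilities. Koopmans (1960) gave axioms under which that sum must be discounted, and Diamond (1965) showed that no continuous and Paretian ordering of infinite streams treats all generations alike. These results concern rankings of welfare streams. One may therefore hope to avoid their conclusions by dispensing with both welfare and rankings, and asking only how resources should be transferred.

Algaba et al. (2026) propose a model for this purpose. Generations are indexed by the integers, aggregate income is finite, and a rule turns each stream of incomes into a stream of awards. They characterize the \textit{geometric} rules, under which each generation keeps a fixed share of what it holds and bequeaths the rest. One of their axioms forbids awards to depend on later incomes, and this has two costs. A poor generation must save for a rich successor. And the verdict of the rule is typically not final: if all generations keep the same share, strictly between zero and one, the rule overturns its own recommendation when it is applied a second time.

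In this paper, we drop that axiom and ask which rules deliver a final verdict. We impose four familiar requirements. \textit{Balance} says that income is neither created nor wasted. \textit{Idempotency} says that the rule leaves its own recommendations unchanged. \textit{Solidarity} says that nobody loses when some incomes rise. \textit{No transfer paradox} says that no generation gains by giving income away before the rule is applied. We add a regularity condition, \textit{shared growth}: if a single generation has income, then it keeps part of it, and the award of everyone who ever gets a part grows strictly and without bound with that income.

Our main result (Theorem \ref{main}) identifies all the rules that satisfy these five axioms. Each is described by a family of functions $g_{ij}$. When generation $i$ receives $x_i$, generation $j$ must receive at least $g_{ij}(x_i)$, and $i$ gives to $j$ only if this floor binds. These are the equilibrium conditions of a game of gifts among altruists, so we call the rules \textit{altruistic}. The axioms mention neither preferences nor equilibrium, and they do not include additivity or separability.

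Theorem \ref{du} adds two axioms of Algaba et al. (2026), \textit{consistency} and \textit{translation invariance}. Apart from the rule that makes no transfers, the rules that remain are exactly the discounted utilitarian ones. They maximize $\sum_i\delta^iu(x_i)$ subject to storage without interest or borrowing, for some $\delta\in(0,1)$ and some strictly concave $u$ satisfying the Inada conditions. If \textit{scale invariance} is imposed too, shared growth becomes redundant and $u$ can be taken to be the logarithm (Corollary \ref{log}). Under these axioms, then, a theory stated only in terms of resources recommends the same allocations as the classical welfarist criterion.

Three lines of research are close to ours.

The first deals with redistribution in finite populations. No transfer paradox appears in Ju et al. (2007). The nearest precedent of Theorem \ref{main} is due to Chambers and Moreno-Ternero (2021). They show that, for \textit{two} agents, the balanced rules satisfying continuity, no transfer paradox and idempotency are the threshold rules. With more agents one must also determine who pays for whom, and whether a transfer between two agents affects a third. Theorem \ref{main} answers both questions for any finite or countable population, at the price of assuming solidarity and shared growth. Mart\'{\i}nez and Moreno-Ternero (2022) combine idempotency with additivity and equal treatment of equals, which leaves only laissez-faire and equal division. Corollary \ref{finite} characterizes a family that joins these two rules.

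The second starts from altruistic preferences, as in Barro (1974) and Arrow (1981). Bourl\`es et al. (2017) establish uniqueness and comparative statics of equilibrium consumption in finite altruism networks. Brandt et al. (2023) prove existence, uniqueness and monotonicity for a rule that coordinates donations to finitely many charities, and their equilibrium condition corresponds to ours when the floors are linear. Nonlinear conditions of the same form define the equilibrium flows of Galichon et al. (2022). Thus the equilibrium notion we use is not new, and Proposition \ref{settle} adapts results of this kind to infinitely many agents. Our contribution is the converse, which recovers the equilibrium structure from properties of the rule.

The third derives objective functions from axioms on choices. Lensberg (1987) and Young (1987) obtain additively separable objectives from consistency with respect to arbitrary subgroups of a variable population. Here the population is fixed, and consistency refers only to the departure of past generations. Epstein (1986), who axiomatizes utilitarian and egalitarian consumption rules, and Asheim et al. (2010) study intergenerational choice in growth models. Our axioms concern instead how awards respond to the whole stream of incomes.

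\section{The model}

We use the framework of Algaba et al. (2026). The set of generations is $\Z$. For $r\in\R^{\Z}$, let $\|r\|=\sum_i|r_i|$. A \textbf{stream} is an element of $L^1_+=\{r\in\R_+^{\Z}:\|r\|<\infty\}$, and a \textbf{rule} is a map $\phi:L^1_+\to L^1_+$. We call $r_i$ the income and $\phi_i(r)$ the award of generation $i$.\footnote{The stream $e^i$ gives one unit to $i$ and nothing to the others. For $A\subseteq\Z$, we write $r_A$ for the restriction of $r$ to $A$, and $r(A)=\sum_{i\in A}r_i$. Inequalities between streams, the maximum $\vee$ and the minimum $\wedge$ are coordinatewise.} The \textbf{no-transfer rule} is the identity. The \textbf{uniform geometric rule} with share $\lambda\in[0,1]$ awards $\lambda\sum_{j\le i}(1-\lambda)^{i-j}r_j$ to generation $i$.

Let $\Hc$ be the set of increasing bijections of $\R_+$. These functions are continuous and vanish at zero. A \textbf{standard} is a family $g=(g_{ij})_{i,j\in\Z}$ of functions, each either in $\Hc$ or identically zero, such that, for all $i,j,k\in\Z$ and $t\geq0$,
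\begin{itemize}
\item[(S1)] $g_{ii}(t)=t$;
\item[(S2)] $g_{ik}(t)\ge g_{jk}(g_{ij}(t))$;
\item[(S3)] $g_i(t):=(g_{ij}(t))_{j\in\Z}$ belongs to $L^1_+$.
\end{itemize}
The number $g_{ij}(t)$ is the floor that $i$ secures for $j$ when its own award is $t$. By (S2), it already accounts for obligations that arise through third parties. The streams that respect all floors form the set
\[
J(g)=\{x\in L^1_+ : x_j\ge g_{ij}(x_i)\text{ for all }i,j\}.
\]
This set is closed under $\vee$ and $\wedge$, and it contains each $g_i(t)$ by (S2).

A stream $x\in J(g)$ is a \textbf{settlement} of $r$ if there is a nonnegative matrix $\pi$, called a \textbf{plan}, such that, for all $i,j$,
\begin{equation}\label{plan}
\sum_k\pi_{ik}=r_i,\qquad \sum_k\pi_{kj}=x_j,\qquad \pi_{ij}>0\ \Longrightarrow\ x_j=g_{ij}(x_i).
\end{equation}
Here $\pi_{ij}$ is the part of $i$'s income that goes to $j$. Proposition \ref{settle} shows that each stream has exactly one settlement, which justifies the next definition.

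\head{Altruistic rules ($\psi^g$)}: There is a standard $g$ such that, for each $r\in L^1_+$, $\psi^g(r)$ is the settlement of $r$.\medskip

To see the reason for the name, let $g_{ij}(t)=q_{ij}t$ and suppose that generation $i$ divides its income so as to maximize $\sum_jq_{ij}\log x_j$, taking the gifts of the others as given. At a positive settlement, $q_{ij}/x_j\le 1/x_i$, with equality whenever $i$ gives to $j$. These are the first-order conditions for a Nash equilibrium. A nonlinear standard has the same reading, with $1/g_{ij}^{-1}(x_j)$ as the marginal value to $i$ of $j$'s award (and zero if $g_{ij}=0$).

\section{Axiomatic analysis}

\subsection{Axioms}

Our first two axioms appear in Algaba et al. (2026).

\head{Balance}: For each $r\in L^1_+$, $\|\phi(r)\|=\|r\|$.

\head{Idempotency}: For each $r\in L^1_+$, $\phi(\phi(r))=\phi(r)$.

\medskip\noindent The next one says that good news for some generations is not bad news for any.

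\head{Solidarity}: For all $r,r'\in L^1_+$ with $r\le r'$, $\phi(r)\le\phi(r')$.

\medskip\noindent We also rule out manipulation through gifts.

\head{No transfer paradox}: For each $r\in L^1_+$, all $i\ne j$ and each $a\in[0,r_i]$,
\[
\phi_i(r-ae^i+ae^j)\le\phi_i(r).
\]
Applied to the reverse gift, the axiom also says that the recipient $j$ does not lose.

\medskip\noindent Our regularity condition concerns only streams with a single positive income.

\head{Shared growth}: For all $i,j$, either $t\mapsto\phi_j(te^i)$ is strictly increasing and unbounded on $\R_+$, or $j\neq i$ and this function is identically zero.

\medskip\noindent Uniform geometric rules with $0<\lambda<1$ satisfy all of these axioms except idempotency. We shall refine the main result with three more axioms of Algaba et al. (2026), which those rules satisfy as well.

\head{Scale invariance}: For each $r\in L^1_+$ and each $\alpha\geq0$, $\phi(\alpha r)=\alpha\phi(r)$.

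\head{Translation invariance}: If $r'_{i+1}=r_i$ for all $i$, then $\phi_{i+1}(r')=\phi_i(r)$ for all $i$.

\medskip\noindent For the last one, suppose that the generations before $j$ leave with their awards and that $j$ inherits the remainder. The resulting profile $r^j$ has $r^j_i=0$ for $i<j$, $r^j_j=r_j+\sum_{i<j}(r_i-\phi_i(r))$, and $r^j_i=r_i$ for $i>j$.

\head{Consistency}: For each $r\in L^1_+$ and each $j$ with $r^j\in L^1_+$, $\phi_i(r^j)=\phi_i(r)$ for all $i\ge j$.

\subsection{Preliminary results}

Settlements can be defined within any population $V\subseteq\Z$, using the functions $(g_{ij})_{i,j\in V}$. The first proposition holds, with the same proof, for each such population.

\begin{proposition}\label{settle}
Let $g$ be a standard.
\begin{enumerate}
\item If $x$ and $x'$ are settlements of $r$ and $r'$, and $A=\{i:x_i>x'_i\}$, then
\begin{equation}\label{compare}
x(A)-x'(A)\le r(A)-r'(A).
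\end{equation}
In particular, $r\le r'$ implies $x\le x'$.
\item Each stream has exactly one settlement.
\end{enumerate}
\end{proposition}

It follows from (\ref{plan}) that
\begin{equation}\label{lone}
\psi^g\bigl(\|g_i(t)\|\,e^i\bigr)=g_i(t).
\end{equation}
The function $t\mapsto\|g_i(t)\|$ belongs to $\Hc$, by (S1), (S3) and dominated convergence. So (\ref{lone}) describes how every lone income is divided, and distinct standards define distinct rules. It also shows that a scale invariant $\psi^g$ has linear floors, and that under a translation invariant $\psi^g$ the floor $g_{ij}$ depends only on $j-i$. Both converses are immediate from (\ref{plan}).

The second proposition collects some consequences of the axioms. Its first item is the observation of Crandall and Tartar (1980).

\begin{proposition}\label{basic}
Let $\phi$ satisfy balance and solidarity.
\begin{enumerate}
\item For all $r,r'$, $\|\phi(r)-\phi(r')\|\le\|r-r'\|$. In particular, $\phi$ is continuous.
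\item The set of fixed points of $\phi$ is closed in norm, and closed under $\vee$ and $\wedge$.
\item If $\phi$ also satisfies no transfer paradox, then $\phi_i(r)\le\phi_i(\|r\|e^i)$ for all $r$ and $i$.
\end{enumerate}
\end{proposition}

Both propositions are proved in the appendix.

\subsection{The main result}

\begin{theorem}\label{main}
A rule satisfies balance, idempotency, solidarity, no transfer paradox and shared growth if and only if it is an altruistic rule. Its standard is unique.
\end{theorem}

The proof first shows that the fixed points of the rule are described by bilateral floors.\footnote{That sublattices of a product are described by restrictions on pairs of coordinates is a classical idea (Topkis, 1976). We derive the version we need directly.} Many idempotent rules share the same fixed points, so the main task is to show that the axioms determine which fixed point is assigned to each stream.

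\begin{proof}
Each $\psi^g$ satisfies balance by (\ref{plan}), solidarity by Proposition \ref{settle}, and shared growth by (\ref{lone}). It is idempotent because a diagonal plan makes each $x\in J(g)$ its own settlement. For no transfer paradox, let $r^*=r-ae^i+ae^j$ and $A=\{k:\psi_k^g(r^*)>\psi_k^g(r)\}$. If $i\in A$, then (\ref{compare}) gives $0<r^*(A)-r(A)\le0$, which is absurd. Uniqueness of the standard was noted after (\ref{lone}).

Conversely, let $\phi$ satisfy the five axioms, and let $F$ be its set of fixed points. By idempotency, $\phi$ takes its values in $F$.

\head{Step 1}. \textit{There is a standard $g$ such that $F=J(g)$.}

Let $f_i(t)=\phi_i(te^i)$. By balance, continuity and shared growth, $f_i\in\Hc$. Define
\[
g_i(a)=\phi\bigl(f_i^{-1}(a)\,e^i\bigr).
\]
Each coordinate $g_{ij}$ is in $\Hc$ or identically zero, and (S1) and (S3) hold. Moreover, $g_i(a)\in F$ and $\|g_i(a)\|=f_i^{-1}(a)$.

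Let $x\in F$ and $y=x\wedge g_i(x_i)$. By Proposition \ref{basic}, $y\in F$ and
\[
x_i=y_i=\phi_i(y)\le f_i(\|y\|).
\]
Hence $\|y\|\ge f_i^{-1}(x_i)=\|g_i(x_i)\|$. As $y\le g_i(x_i)$, the two streams are equal. That is, $x\ge g_i(x_i)$ for each $i$. Applying this to the fixed points $g_k(a)$ gives (S2). So $g$ is a standard and $F\subseteq J(g)$.

Now let $x\in J(g)$. The stream $\bigvee_{|i|\le n}g_i(x_i)$ belongs to $F$, lies below $x$, and agrees with $x$ on $\{-n,\dots,n\}$. It therefore converges to $x$ in norm, and $x\in F$.

\medskip
It remains to prove that $\phi=\psi^g$. For a finite set $V$, say that $r$ is \textbf{$V$-local} if its settlement has a plan whose positive off-diagonal entries all lie in $V\times V$. We show, by induction on $|V|$, that $\phi(r)=\psi^g(r)$ for each $V$-local $r$. If $|V|\le1$, then $r\in J(g)=F$ and the claim holds. Fix $V$ with $|V|\geq2$, and assume the claim for smaller sets. Steps 2 and 3 prove it for $V$.

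\head{Step 2}. \textit{If $r$ is $V$-local with settlement $x$, then $\phi_v(r)=x_v$ for each $v\in V$.}

We use a second induction, on the number of positive off-diagonal entries of a plan $\pi$ as above. Let $v\in V$. If no such entry involves $v$, then $r$ is $(V\setminus\{v\})$-local and the first induction hypothesis applies. This also covers the base case.

Otherwise, choose $i\ne j$ with $\pi_{ij}>0$ and $v\in\{i,j\}$. Let $r'=r-\pi_{ij}e^i+\pi_{ij}e^j$. Moving the amount $\pi_{ij}$ to the entry $(j,j)$ gives a plan for $r'$ with the same settlement $x$ and one positive off-diagonal entry fewer. Thus $\phi_i(r')=x_i$ and $\phi_j(r')=x_j$. By no transfer paradox, $\phi_i(r)\ge x_i$ and $\phi_j(r)\le x_j$. Since $\phi(r)\in J(g)$,
\[
x_j\ \ge\ \phi_j(r)\ \ge\ g_{ij}(\phi_i(r))\ \ge\ g_{ij}(x_i)\ =\ x_j\ >\ 0 .
\]
So $g_{ij}\in\Hc$ and the weak inequalities are equalities. Hence $\phi_i(r)=x_i$ and $\phi_j(r)=x_j$.

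\head{Step 3}. \textit{If $r$ is $V$-local with settlement $x$, then $\phi(r)=x$.}

Let $z=r-x$. This vector vanishes outside $V$ and its coordinates sum to zero. Take any $y\in J(g)$ with $y_V=x_V$ and any $s\in[0,1]$. Then $y+sz$ is $V$-local with settlement $y$: multiply the off-diagonal entries of the plan for $r$ by $s$, and choose the diagonal so that the column sums are $y$.

For each $m\in\Z$, define the ceiling
\[
b_m=\sup\{t\ge0: g_{mv}(t)\le x_v\text{ for all }v\in V\}\in[0,\infty].
\]
By continuity, a number $t\geq0$ satisfies $t\le b_m$ if and only if $g_{mv}(t)\le x_v$ for all $v\in V$. We need two facts.
\begin{itemize}
\item[(a)] If $y\in J(g)$ and $y_V=x_V$, then $y\le b$. In particular, $x\le b$, and (S1) gives $b_V=x_V$.
\item[(b)] If $y\in J(g)$, then $y\wedge b\in J(g)$.
\end{itemize}
The first is immediate. For the second, let $t=\min\{y_m,b_m\}$ and $k\in\Z$. Then $g_{mk}(t)\le y_k$. By (S2), $g_{kv}(g_{mk}(t))\le g_{mv}(t)\le x_v$ for all $v\in V$, so $g_{mk}(t)\le b_k$ too.

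Fix $\varepsilon>0$ and set
\[
\hat x=x\vee\bigvee_{v\in V}g_v\bigl(x_v+\varepsilon|V|\bigr),\qquad y=\hat x\wedge b .
\]
Then $y\in J(g)$, $x\le y\le\hat x$ and $y_V=x_V$. We claim that
\begin{equation}\label{path}
\phi(y+sz)=y\qquad\text{for each }s\in[0,1].
\end{equation}
This is true for $s=0$. It is enough to show that, if it holds for $s$, then it holds for each $s'\in[0,1]$ with $|s'-s|\,\|z\|\le\varepsilon$.

Let $\rho_v=x_v+sz_v+\varepsilon$ for $v\in V$, and let $w$ be the settlement of $\rho$ within the population $V$. In that population $x_V$ is the settlement of $(x+sz)_V$, so $w\ge x_V$ by Proposition \ref{settle}. As $w(V)=x(V)+\varepsilon|V|$, we also have $w_v\le x_v+\varepsilon|V|$ for each $v\in V$. Consequently, the stream
\[
y^+=y\vee\bigvee_{v\in V}g_v(w_v)
\]
belongs to $J(g)$ and satisfies $y^+\le\hat x$. Because $w$ respects the floors within $V$, $y^+_V=w$. Let $r^+$ equal $\rho$ on $V$ and $y^+$ elsewhere. Then $r^+$ is $V$-local with settlement $y^+$, and it lies above both $y+sz$ and $y+s'z$.

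By Step 2, $\phi(r^+)$ agrees with $w$ on $V$. Since it belongs to $J(g)$, it lies above each $g_v(w_v)$. By solidarity, it also lies above $\phi(y+sz)=y$. Thus $\phi(r^+)\ge y^+$, and balance gives $\phi(r^+)=y^+$. Using solidarity again,
\[
\phi(y+s'z)\le\phi(r^+)=y^+\le\hat x .
\]
On the other hand, $\phi(y+s'z)$ belongs to $J(g)$ and, by Step 2, agrees with $x$ on $V$. By (a), it lies below $b$. Therefore $\phi(y+s'z)\le\hat x\wedge b=y$, and balance gives equality. This proves (\ref{path}).

Finally, let $\varepsilon\to0$. As $g_v(x_v)\le x$, dominated convergence shows that $\hat x$, and hence $y$, converges to $x$ in norm. By (\ref{path}) with $s=1$ and continuity, $\phi(x+z)=x$. The induction on $|V|$ is complete.

\head{Step 4}. \textit{For each $r\in L^1_+$, $\phi(r)=\psi^g(r)$.}

Let $x$ be the settlement of $r$, with plan $\pi$, and let $V_n=\{-n,\dots,n\}$. Move each entry $\pi_{ij}$ with $(i,j)\notin V_n\times V_n$ to the position $(j,j)$. The row sums of the new matrix form the stream
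\[
r^{(n)}=x+\sum_{i,j\in V_n}\pi_{ij}(e^i-e^j),
\]
which is $V_n$-local with settlement $x$. So $\phi(r^{(n)})=x$. Since $\pi$ is summable, $r^{(n)}\to r$ in norm, and continuity gives $\phi(r)=x$.
\end{proof}

Under the two invariance axioms, shared growth is not needed, and the standard reduces to a discount function common to all generations.

\begin{corollary}\label{discount}
A rule satisfies balance, idempotency, solidarity, no transfer paradox, scale invariance and translation invariance if and only if it is altruistic with $g_{ij}(t)=d_{j-i}\,t$, where $d\in L^1_+$ satisfies
\[
d_0=1\qquad\text{and}\qquad d_{k+l}\ge d_k\,d_l\quad\text{for all }k,l\in\Z .
\]
\end{corollary}

\begin{proof}
Let $\phi$ satisfy the axioms. If $\phi_0(e^0)=0$, the invariance axioms give $\phi_i(te^i)=0$ for all $i$ and $t$. By Proposition \ref{basic}, $\phi$ is then identically zero, contradicting balance. So $\phi_i(e^i)>0$ for each $i$, and scale invariance yields shared growth. The result follows from Theorem \ref{main} and the remarks after (\ref{lone}), since the conditions on $d$ restate (S1)--(S3).
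\end{proof}

The family includes quasi-hyperbolic discounting, where $d_k=\beta\delta^k$ for $k\geq1$ and $d_k=0$ for $k<0$, with $\beta,\delta\in(0,1)$. It also includes rules that transfer income in both directions, such as the one with $d_k=(1+|k|)^{-2}$.

\section{Further insights}

We now add consistency. Its role resembles that of time consistency in Strotz (1955): it makes all generations act as a single planner would.

An \textbf{Inada utility} is a differentiable function $u:(0,\infty)\to\R$ whose derivative is a decreasing bijection of $(0,\infty)$. Fix a stream $r$, and call generation $i$ \textit{essential} if $r_k>0$ for some $k\le i$. For $x\in L^1_+$, the bequest left by $i$ is
\[
s_i(x)=\sum_{k\le i}(r_k-x_k).
\]
A \textbf{program} for $r$ is a stream $x$ such that $s_i(x)\ge0$ for all $i$, and $x_i>0$ for all essential $i$. Any other generation necessarily gets zero. As discounted sums need not converge, we compare programs through partial sums. Given $\delta\in(0,1)$, a program $x$ is \textbf{$(\delta,u)$-optimal} if
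\[
\limsup_{n\to\infty}\ \sum_{i\le n:\ y_i\ne x_i}\delta^i\bigl(u(y_i)-u(x_i)\bigr)\le0
\]
for each program $y$ that coincides with $x$ before some date. If $r$ has a first positive income, this comparison covers all programs.

\head{Discounted utilitarian rules}: There are $\delta\in(0,1)$ and an Inada utility $u$ such that, for each $r\in L^1_+$, $\phi(r)$ is a $(\delta,u)$-optimal program for $r$.

\begin{theorem}\label{du}
A rule satisfies balance, idempotency, solidarity, no transfer paradox, shared growth, consistency and translation invariance if and only if it is the no-transfer rule or a discounted utilitarian rule.
\end{theorem}

For the proof, write $h^k$ for the $k$-th iterate of $h\in\Hc$, and call $h$ \textit{admissible} if $\sum_{k\ge0}h^k(t)<\infty$ for all $t$. An admissible $h$ defines a standard, with $g_{ij}=h^{j-i}$ for $j\ge i$ and $g_{ij}=0$ for $j<i$. We denote the associated rule by $\psi^h$. The next lemma is proved in the appendix.

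\begin{lemma}\label{euler}
Let $h$ be admissible and $r,x\in L^1_+$. Then $x=\psi^h(r)$ if and only if
\begin{equation}\label{E}
\begin{gathered}
\|x\|=\|r\|\quad\text{and, for each $i$,}\\
s_i(x)\ge0,\qquad x_{i+1}\ge h(x_i),\qquad s_i(x)\bigl(x_{i+1}-h(x_i)\bigr)=0 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{du}]
The no-transfer rule clearly satisfies the axioms. We show that the other rules that do so, and the discounted utilitarian rules, both coincide with the rules $\psi^h$.

\head{Step 1}. \textit{The other rules satisfying the axioms are the rules $\psi^h$, with $h$ admissible.}

Let $\phi$ satisfy the axioms. By Theorem \ref{main}, $\phi=\psi^g$. Fix $i\le j$ and $a\geq0$. Let $x=g_i(a)$ and $r=\|x\|e^i$, so that $\phi(r)=x$. Then $r^j=te^j$ with $t=\sum_{k\ge j}x_k$. By (\ref{lone}), $\phi(r^j)=g_j(c)$, where $\|g_j(c)\|=t$. Consistency gives $c=x_j$, and $x_k=g_{jk}(x_j)$ for all $k\ge j$. Thus
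\[
g_{ik}=g_{jk}\circ g_{ij}\qquad\text{whenever }i\le j\le k .
\]
For $j=i$ we obtain $c=a$, so $t=\|x\|$ and $g_{ik}(a)=0$ for all $k<i$. By translation invariance, $h=g_{i,i+1}$ does not depend on $i$. If $h=0$, then $\phi$ is the no-transfer rule. Otherwise $h$ is admissible by (S3), and $\phi=\psi^h$.

Conversely, each $\psi^h$ is altruistic and translation invariant. If $x$ satisfies (\ref{E}) for $r$, then the stream obtained by setting $x_i=0$ for $i<j$ satisfies (\ref{E}) for $r^j$. So $\psi^h$ is consistent.

\head{Step 2}. \textit{Each $\psi^h$ is discounted utilitarian.}

Fix any $\delta\in(0,1)$. We first find an Inada utility such that
\begin{equation}\label{schroder}
u'(t)=\delta\,u'(h(t))\qquad\text{for all }t>0 .
\end{equation}
This is Schr\"oder's equation, and we use the usual construction (Kuczma, 1968). Admissibility implies $h(t)<t$ for $t>0$. Hence $h^n(1)$ tends to $0$ as $n\to+\infty$, and to $\infty$ as $n\to-\infty$. Let $\mu$ be affine on $[h(1),1]$, with $\mu(h(1))=1/\delta$ and $\mu(1)=1$. Extend it by $\mu(h^n(t))=\delta^{-n}\mu(t)$ for $n\in\Z$. Then $\mu$ is a decreasing bijection of $(0,\infty)$, and any primitive $u$ of $\mu$ satisfies (\ref{schroder}).

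Let $x=\psi^h(r)$. Suppose that $x_i=0$ for some essential $i$. By (\ref{E}), $x_k=0$ for all $k\le i$, so $s_i(x)>0$ and $x_{i+1}=0$. Repeating the argument gives $x=0$, contradicting balance. Thus $x$ is a program.

For essential $i$, let $p_i=\delta^iu'(x_i)$. By (\ref{E}) and (\ref{schroder}), $p_i\ge p_{i+1}$, with equality if $s_i(x)>0$. Let $y$ be a program that first differs from $x$ at $j$, which must be essential. Put $D_i=\sum_{k\le i}(y_k-x_k)$, and note that $D_i=s_i(x)-s_i(y)\le s_i(x)$. By concavity and summation by parts,
\[
\sum_{i=j}^n\delta^i\bigl(u(y_i)-u(x_i)\bigr)\le\sum_{i=j}^np_i(y_i-x_i)
=\sum_{i=j}^{n-1}(p_i-p_{i+1})D_i+p_nD_n\le p_j\,s_n(x).
\]
By balance, $s_n(x)\to0$. So $x$ is $(\delta,u)$-optimal.

\head{Step 3}. \textit{Each discounted utilitarian rule $\phi$ is some $\psi^h$.}

Define $h\in\Hc$ by (\ref{schroder}) and $h(0)=0$. Let $x=\phi(r)$. We check (\ref{E}). If $i$ is not essential, then $x_i=s_i(x)=0$ and the conditions for $i$ hold. If $i$ is essential, moving a small amount from $i$ to $i+1$ yields another program. Optimality then requires $u'(x_i)\ge\delta u'(x_{i+1})$, that is, $x_{i+1}\ge h(x_i)$. If $s_i(x)>0$, the opposite move is possible too, and equality follows. Finally, $s_n(x)\to\|r\|-\|x\|\geq0$. If this limit were positive, the award of a sufficiently late generation could be raised at no cost to the others. So (\ref{E}) holds.

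For $r=e^0$ we have $x_0>0$ and $h^k(x_0)\le x_k$, so $\sum_kh^k(x_0)<\infty$. For each $t>0$, $u'(h^n(t))=\delta^{-n}u'(t)\to\infty$, so $h^n(t)\le x_0$ for some $n$. Hence $h$ is admissible, and $\phi=\psi^h$ by Lemma \ref{euler}.
\end{proof}

Step 2 works for every $\delta$. The transfers thus reveal only $h$, and they say nothing about the discount factor until a utility function has been chosen. Scale invariance makes $h$ linear and leaves a single parameter.

\begin{corollary}\label{log}
A rule satisfies balance, idempotency, solidarity, no transfer paradox, scale invariance, consistency and translation invariance if and only if it is the no-transfer rule or it is discounted utilitarian with $u=\log$. For each $\delta\in(0,1)$ there is exactly one rule of the latter kind, and its awards $x=\phi(r)$ satisfy
\begin{equation}\label{formula}
x_i=\inf_{k\ge i}\ \frac{s_{i-1}(x)+r_i+\dots+r_k}{1+\delta+\dots+\delta^{k-i}} .
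\end{equation}
\end{corollary}

\begin{proof}
By Corollary \ref{discount} and Step 1 above, the axioms hold exactly for the no-transfer rule and for the rules $\psi^h$ with $h(t)=\delta t$ and $0<\delta<1$. This $h$ is the solution of (\ref{schroder}) for $u=\log$. By Steps 2 and 3, $\psi^h$ is therefore the unique rule that selects $(\delta,\log)$-optimal programs. By (\ref{E}), for $k\ge i$,
\[
(1+\delta+\dots+\delta^{k-i})\,x_i\le x_i+\dots+x_k=s_{i-1}(x)+r_i+\dots+r_k-s_k(x),
\]
with equality if $s_i(x),\dots,s_{k-1}(x)$ are all positive. So each ratio in (\ref{formula}) is at least $x_i$. It equals $x_i$ at the first $k\geq i$ with $s_k(x)=0$. If there is no such $k$, the ratios converge to $x_i$, because $s_k(x)\to0$.
\end{proof}

Formula (\ref{formula}) shows how these rules relate to the geometric ones. If all incomes after $i$ are replaced by zero, its right-hand side becomes $(1-\delta)(s_{i-1}(x)+r_i)$. The uniform geometric rule with $\lambda=1-\delta$ is thus what the logarithmic planner would do if, at each date, it expected no further income.

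\begin{example}
Let $\delta=\lambda=1/2$ and $r=e^0+3e^2$. From generation $0$ onwards, the geometric rule awards $(\frac12,\frac14,\frac{13}8,\frac{13}{16},\dots)$, so generation $1$ leaves a bequest to a much richer successor. The rule of Corollary \ref{log} awards $(\frac23,\frac13,\frac32,\frac34,\dots)$, and generation $1$ leaves nothing.
\end{example}

None of our axioms expresses aversion to inequality. Yet translation invariant altruistic rules never increase inequality, whether or not they are consistent. They also discount: each generation secures less for any other than it receives itself.

\begin{proposition}\label{equity}
Let $\psi^g$ be translation invariant. Then $g_{ij}(t)<t$ for all $i\ne j$ and $t>0$. Moreover, $\psi^g(r)$ weakly Lorenz dominates $r$, in the sense that the two streams have the same total and
\[
\sum_i\max\{\psi^g_i(r)-c,0\}\le\sum_i\max\{r_i-c,0\}\qquad\text{for each }c>0 .
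\]
\end{proposition}

Finally, the proofs of Theorem \ref{main} and of Propositions \ref{settle} and \ref{basic} make no use of the order of the generations. They apply equally to a finite population, where one can require \textit{anonymity}: permuting the incomes permutes the awards in the same way.

\begin{corollary}\label{finite}
In a finite population of at least two agents, a rule satisfies balance, idempotency, solidarity, no transfer paradox, scale invariance and anonymity if and only if there is $q\in[0,1]$ such that, for all $r$ and $i$,
\[
\phi_i(r)=\min\{\max\{r_i,qc\},c\},
\]
where $c\geq0$ is chosen so that the awards add up to $\|r\|$.
\end{corollary}

\begin{proof}
Argue as in Corollary \ref{discount}, with anonymity in place of translation invariance. The axioms hold exactly for the altruistic rules with $g_{ij}(t)=qt$ for all $i\ne j$, and (S2) amounts to $q\le1$. If $q=0$, there are no transfers and the formula holds. If $q>0$, let $x$ be the settlement of $r$ and $c=\max_ix_i$. All awards lie in $[qc,c]$. If $\pi_{ij}>0$ with $i\ne j$, then $x_j=qx_i$, which forces $x_i=c$ and $x_j=qc$. Hence net donors receive $c$ and net recipients receive $qc$, as the formula states. Each award in the formula is nondecreasing in $c$, so all values of $c$ that give the right total give the same awards.
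\end{proof}

These rules impose a floor and a ceiling in a fixed ratio. The case $q=0$ is laissez-faire, and $q=1$ is equal division.

\section{Discussion}

We have characterized the altruistic rules by balance, idempotency, solidarity, no transfer paradox and shared growth. Adding consistency and translation invariance leaves only the no-transfer rule and the discounted utilitarian rules. In Koopmans (1960), the additive form of the criterion comes from separability assumptions on a social ranking. Here no ranking is assumed. The utility function is constructed from the way the rule divides a lone income, and the floors decline with distance because a finite income must be able to finance infinitely many of them.

The comparison with Algaba et al. (2026) turns on a single axiom. Uniform geometric rules with $0<\lambda<1$ satisfy every requirement of Corollary \ref{log} except idempotency. The logarithmic rules satisfy all of them, but by (\ref{formula}) their awards depend on future incomes. A society that accepts the six common axioms and wishes to make some transfers must therefore choose between disregarding future incomes and reaching a final verdict.

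Two restrictions should be kept in mind. First, aggregate income is finite and transfers are one for one. Economies with production, or with incomes bounded away from zero, are not covered. Second, shared growth excludes rules with absolute ceilings or exemptions. The three corollaries do not assume it, but we have not classified the rules that satisfy only the other four axioms of Theorem \ref{main}.

\section{Appendix}

\subsection{Proofs of the propositions and of Lemma \ref{euler}}

\begin{proof}[Proof of Proposition \ref{settle}]
Let $\pi$ and $\pi'$ be plans for $x$ and $x'$. If $j\in A$ and $\pi_{ij}>0$, then
\[
g_{ij}(x_i)=x_j>x'_j\ge g_{ij}(x'_i),
\]
so $i\in A$. Thus, under $\pi$, the set $A$ receives only from itself, and $x(A)\le r(A)$. If $i\in A$ and $\pi'_{ij}>0$, then $g_{ij}(x'_i)=x'_j>0$. Hence $g_{ij}\in\Hc$ and $x_j\ge g_{ij}(x_i)>x'_j$, so $j\in A$. Thus, under $\pi'$, the set $A$ gives only to itself, and $r'(A)\le x'(A)$. This proves (\ref{compare}). If $r\le r'$, then (\ref{compare}) forces $A$ to be empty. In particular, settlements are unique.

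For existence we use the theorem of Fan (1952) and Glicksberg (1952): a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

The null stream is its own settlement. Suppose that $r$ has a finite nonempty support $D$, and fix $M>\|r\|$. Let $\Delta$ be the set of probability vectors on $D$, and give $X=[0,M]^D\times\Delta^{\Z}$ the product topology. For $(t,\sigma)\in X$ and $i\in D$, let
\[
E_i(t,\sigma)=\sum_j\sigma_j(i)\,g_{ij}(t_i).
\]
This function is continuous, because its terms are bounded by the summable sequence $g_i(M)$. Associate with $(t,\sigma)$ all pairs $(t',\sigma')\in X$ such that
\begin{itemize}
\item each $t'_i$ is the point of $[0,M]$ nearest to $t_i+r_i-E_i(t,\sigma)$;
\item each $\sigma'_j$ is concentrated on the indices $i\in D$ that maximize $g_{ij}(t_i)$.
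\end{itemize}
This correspondence has a closed graph and nonempty convex values. Let $(t,\sigma)$ be a fixed point, and write $E_i=E_i(t,\sigma)$. If $E_i>r_i$, then $t_i>0$ and $t'_i<t_i$, which is impossible. So $E_i\le r_i$ for each $i\in D$.

Let $x=\bigvee_{i\in D}g_i(t_i)\in J(g)$. Set $\pi_{ij}=\sigma_j(i)x_j$ for $i\in D$, and $\pi_{ij}=0$ otherwise. Column $j$ sums to $x_j$, and row $i\in D$ sums to $E_i$. Therefore
\[
t_i\le\|x\|=\sum_{k\in D}E_k\le\|r\|<M .
\]
If $E_i<r_i$, we would then have $t'_i>t_i$. So $E_i=r_i$. Finally, $\pi_{ij}>0$ implies $x_j=g_{ij}(t_i)\le g_{ij}(x_i)\le x_j$. Thus $x$ is a settlement of $r$.

For a general $r$, set to zero the incomes outside $\{-n,\dots,n\}$, and let $x^{(n)}$ and $\pi^{(n)}$ be the corresponding settlement and a plan for it. By the first statement, $x^{(n)}$ is nondecreasing in $n$. As $\|x^{(n)}\|\le\|r\|$, it converges to a stream $x$, which belongs to $J(g)$. Since $\pi^{(n)}_{ij}\le\min\{r_i,x_j\}$, a subsequence of plans converges entry by entry to some matrix $\pi$. By the same bound and dominated convergence, $\pi$ has row sums $r$ and column sums $x$. If $\pi_{ij}>0$, then $x^{(n)}_j=g_{ij}(x^{(n)}_i)$ for infinitely many $n$, so $x_j=g_{ij}(x_i)$.
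\end{proof}

\begin{proof}[Proof of Proposition \ref{basic}]
By solidarity, $|\phi_i(r)-\phi_i(r')|\le\phi_i(r\vee r')-\phi_i(r\wedge r')$. Summing over $i$ and using balance gives the first statement.

The set of fixed points is closed by continuity. If $x$ and $y$ are fixed points, solidarity gives $\phi(x\vee y)\ge x\vee y$ and $\phi(x\wedge y)\le x\wedge y$. By balance, both are equalities.

For the third statement, let the generations other than $i$ hand their incomes to $i$, one at a time. By no transfer paradox, the award of $i$ never falls. The resulting streams converge in norm to $\|r\|e^i$, and continuity gives the conclusion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{euler}]
Let $x=\psi^h(r)$, with plan $\pi$. Then $\|x\|=\|r\|$ and $x_{i+1}\ge h(x_i)$ for all $i$. If $\pi_{kl}>0$, then $g_{kl}(x_k)=x_l>0$, so $k\le l$. Hence $s_i(x)=\sum_{k\le i<l}\pi_{kl}\ge0$. If $s_i(x)>0$, there are $k\le i<l$ with $x_l=h^{l-k}(x_k)$. Then
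\[
x_l\ge h^{l-i-1}(x_{i+1})\ge h^{l-i}(x_i)\ge h^{l-k}(x_k)=x_l ,
\]
which forces $x_{i+1}=h(x_i)$.

Conversely, assume (\ref{E}). Then $x\in J(g)$. Let $R_i=\sum_{k\le i}r_k$ and $Y_i=\sum_{k\le i}x_k$, and let $\pi_{ij}$ be the length of $(R_{i-1},R_i]\cap(Y_{j-1},Y_j]$. Since $\|x\|=\|r\|$, this matrix has row sums $r$ and column sums $x$. Suppose that $\pi_{ij}>0$. Then $Y_j>R_{i-1}\ge Y_{i-1}$, so $j\ge i$. Also $R_i>Y_{j-1}$, so $s_k(x)\ge R_i-Y_{j-1}>0$ for $i\le k<j$. By (\ref{E}), $x_j=h^{j-i}(x_i)$. Thus $x$ is the settlement of $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{equity}]
Suppose that $g_{0k}(t)\ge t>0$ for some $k\ne0$. By (S2) and translation invariance, $g_{0,nk}(t)\ge t$ for all $n\ge1$, contradicting (S3). This proves the first claim.

Let $x=\psi^g(r)$, with plan $\pi$. By the first claim, $\pi_{ij}>0$ and $i\ne j$ imply $x_j<x_i$. So the finite set $A=\{i:x_i>c\}$ receives only from itself, and $x(A)\le r(A)$. Therefore
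\[
\sum_i\max\{x_i-c,0\}=x(A)-c|A|\le r(A)-c|A|\le\sum_i\max\{r_i-c,0\}.\qedhere
\]
\end{proof}

\subsection{Logical independence of the axioms in Theorem \ref{main}}

Each rule below violates the axiom named and satisfies the other four. In the last three, $\phi_1(r)=r_0+r_1-\phi_0(r)$, and $\phi_i(r)=r_i$ for $i\notin\{0,1\}$.
\begin{itemize}
\item \textit{Balance.} Let $\phi(r)=r\vee\theta(r)e^0$, where $\theta(r)=\limsup_{n\to+\infty}\min\{1,2^nr_n\}$. The function $\theta$ is nondecreasing, vanishes on lone incomes, and is unaffected by changes in finitely many incomes.
\item \textit{Idempotency.} Take the uniform geometric rule with $\lambda=1/2$.
\item \textit{Solidarity.} Let $\phi_0(r)=\min\{r_0,(r_0+r_1+r_2)/3\}$. At $r=e^0$, an increase in $r_2$ lowers the award of generation $1$.
\item \textit{No transfer paradox.} Let $\phi_0(r)=\min\{r_0,(r_0+2r_1)/3\}$. Generation $0$ receives $1$ at $3e^0$, and $4/3$ at $2e^0+e^1$.
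\item \textit{Shared growth.} Let $\phi_0(r)=\min\{r_0,1\}$.
\end{itemize}

\end{document}
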